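\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate,geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\dom}{\operatorname{dom}}

\title{Contrast determines the optimal convergence rate\\
for regularized Poisson image restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When variable metric FISTA is applied to Poisson image restoration, its proven rate depends on spectral bounds for the metrics and on a Lipschitz constant that blows up as the background vanishes. We ask which quantity takes their place once the metric is chosen freely. The answer is the histogram of the local contrast of the solution. For a Kullback--Leibler fidelity plus an arbitrary convex regularizer, we give a scaled, inexact inertial method whose error after $k$ products with the imaging operator is bounded by a sum over the detected photons. A photon from a pixel of contrast $c$ contributes a constant times
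$\min\{c/k^2,\ \log(1+c)/(k\log k)\}$.
The method does not need to know the contrast. We then prove that, for every histogram, no deterministic method has a better worst case, up to an absolute constant. In particular, every exponent between $1$ and $2$ occurs as an optimal rate.
\end{abstract}

\section{Introduction}

Restoring an image from photon counts $z$ leads to the problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^n}\ F(x)\equiv f(x)+g(x),\qquad
f(x)=\sum_{i=1}^m\Big(z_i\log\frac{z_i}{(Hx+b)_i}+(Hx+b)_i-z_i\Big).
\end{equation}
Here $H$ is a nonnegative matrix, $b\ge0$ is a background, and the convex function $g$ contains the regularizer and the constraint $x\geq 0$. Variable metric versions of FISTA \cite{BT} perform very well on \eqref{eq:pb}, see \cite{BPR,BRR}. Our starting point is the SAGE-FISTA algorithm of Rebegoldi and Calatroni \cite{RC}, whose experiments with Total Variation (TV) regularization show large gains from diagonal scaling.

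The analysis in \cite{RC} does not account for these gains. Its bounds get worse as the spectrum of the metrics widens, and the scaling matrices are clipped towards the identity to meet a summability condition. The bounds also contain the Lipschitz constant of $\nabla f$, estimated there by
\[
L_f=\frac{\max_i z_i}{b^2}\,\max(H^Te)\max(He),
\]
which is infinite when $b=0$. Yet a metric that follows the curvature of $f$ should make $L_f$ irrelevant. So we ask: \emph{if the metric may be chosen freely, which feature of the problem replaces $L_f$, and what is the best rate in terms of it?}

As far as we know, the available guarantees that avoid Lipschitz constants and allow a general $g$ are no better than $\mathcal O(1/k)$. This rate is classical for the unregularized Richardson--Lucy, or EM, iteration \cite{CT,Zhao,CL}. For convex regularizers it holds for the Bregman proximal gradient method with Burg's entropy \cite{BBT}, and Modrzyk, Bretin and Maxim \cite{MBM} recently proved it for a regularized EM iteration. The accelerated Bregman methods of \cite{HRX} certify faster rates on \eqref{eq:pb} only a posteriori, and relative smoothness alone does not permit acceleration \cite{DTAB,AO}. For packing and covering linear programs, Diakonikolas and Kornowski \cite{DK} have determined the matrix--vector complexity up to a logarithmic factor.

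\paragraph{Contribution and structure of the paper.}
Let $\bar x$ be the starting image and $x^*$ a solution, and set
\begin{equation}\label{eq:contrast}
P^*_{ij}=\frac{z_iH_{ij}x_j^*}{(Hx^*+b)_i},\qquad
c_{ij}=\frac{x_j^*/(Hx^*+b)_i}{\bar x_j/(H\bar x+b)_i}.
\end{equation}
Thus $P^*_{ij}$ is the number of photons at detector $i$ that the solution attributes to pixel $j$. We call $c_{ij}$ their \emph{contrast}. For a flat start, a normalized blur and $b=0$, it equals $x_j^*/(Hx^*)_i$, the brightness of a pixel relative to its blurred surroundings. We show that, up to absolute constants and after a polylogarithmic number of steps, the optimal error after $k$ products with $H$ and $H^T$ is
\begin{equation}\label{eq:omega}
\sum_{i,j}P^*_{ij}\,\omega_k(c_{ij}),\qquad
\omega_k(c):=\min\Big\{\frac{c}{k^2},\ \frac{\log(1+c)}{k\log k}\Big\},
\end{equation}
plus a term $(\|z\|_1+F(\bar x)-F(x^*))/k^2$. For comparison, when $b=0$ the classical analysis of unregularized EM \cite{CT} gives the bound $\sum_{i,j}P^*_{ij}(\log c_{ij})/k$.

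A single method attains \eqref{eq:omega} for every convex $g$ (Theorem \ref{thm:upper}), and the lower bound holds separately for every contrast histogram (Theorem \ref{thm:minimax}). If $x^*\le M\bar x$ for a known $M$, the rate $\mathcal O(M/k^2)$ is reached with the same diagonally scaled, inexact proximal steps as in \cite{RC}. With no information on $x^*$, the optimal rate in high dimension is $\log n/(k\log k)$, which is smaller than the EM bound by a factor $\log k$.

Section \ref{sec:prelim} fixes the setting and proves a descent inequality. Section \ref{sec:alg} presents the method and its rates. Section \ref{sec:lower} constructs the worst-case problems.

\section{Problem setting and preliminaries}\label{sec:prelim}

\subsection{Notations}

Products, quotients and inequalities of vectors are componentwise, and $e$ is a vector of ones. For a differentiable convex $\phi$ we write $\DD_\phi(u,v)=\phi(u)-\phi(v)-\langle\nabla\phi(v),u-v\rangle$. The set $\partial_\epsilon g(v)$ consists of the $\xi$ such that $g(u)\ge g(v)+\langle\xi,u-v\rangle-\epsilon$ for all $u$. The symbols $C,C_0,C_1$ denote absolute constants, all at least $1$.

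The function $\psi(t)=t-1-\log t\geq0$ satisfies
\begin{gather}
\psi(t)\ge t/2-1\quad(t>0),\qquad \psi(t)\ge t/2\quad(t\ge6),\label{eq:psi1}\\
\psi(t/t')\le\min\Big\{\frac{(t-t')^2}{2\min\{t,t'\}^2},\ \frac{|t-t'|}{\min\{t,t'\}}\Big\}\quad(t,t'>0),\label{eq:psi2}\\
\psi(t)\ge\beta(t-1)-\beta^2\quad(t>0,\ 0\le\beta\le1/2).\label{eq:psi3}
\end{gather}
The last inequality holds because $\psi(t)-\beta(t-1)$ has minimum $\beta+\log(1-\beta)$.

\subsection{Problem formulation and preliminary results}\label{sec:setting}

Write $s(x)=Hx+b$. A \emph{problem} is a tuple $(H,z,b,g,\bar x)$ such that
\begin{itemize}
\item $H\in\R^{m\times n}$ and $z,b\in\R^m$ are nonnegative, and $H^Tz>0$;
\item $g$ is proper, convex and lower semicontinuous, with $\dom(g)\subseteq\R^n_{\ge0}$;
\item $\bar x\in\dom(g)$, $\bar x>0$ and $\bar s:=s(\bar x)>0$;
\item $F$ has a minimizer $x^*$.
\end{itemize}
Sums weighted by $z_i$ or $P^*_{ij}$ run over the indices with $z_i>0$. For these, $s_i^*:=s_i(x^*)$ is positive. We let $M\ge2$ be any number with $x^*\le M\bar x$, and we set
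\[
\Delta(x)=F(x)-F(x^*),\qquad N=\sum_iz_i,\qquad \bar N=N+\Delta(\bar x).
\]
It is convenient to write $F=G-\sum_iz_i\log s_i$, where $G(x)=g(x)+\langle H^Te,x\rangle+\text{const}$.

\begin{definition}
A method with $k$ queries is a deterministic procedure that is given $z,b,g,\bar x$. It adaptively submits at most $k$ pairs $(x,y)\in\R^n\times\R^m$, receives $(Hx,H^Ty)$ for each, and returns a point $\hat x$.
\end{definition}

The use of $g$ is unrestricted. The definition therefore covers EM, as well as SAGE-FISTA with any backtracking rule and any metrics computed from such products.

\begin{Lemma}\label{lem:opt}
The vector $U^*=H^T(z/s^*)$ belongs to $\partial G(x^*)$, and $\sum_{i,j}P^*_{ij}c_{ij}\le2M\bar N$.
\end{Lemma}
\begin{proof}
The first claim is the optimality condition at $x^*$. Together with \eqref{eq:psi1}, it gives
\[
\Delta(\bar x)\ge\sum_iz_i\psi(\bar s_i/s_i^*)\ge\frac12\sum_iz_i\bar s_i/s_i^*-N.
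\]
Now use $\sum_jP^*_{ij}\le z_i$ and $c_{ij}\le M\bar s_i/s_i^*$.
\end{proof}

The next inequality describes one inertial step in which each detector may be reweighted.

\begin{Lemma}\label{lem:descent}
Let $\phi:\R^n\to\R$ be convex and differentiable, $x\in\dom(g)$ with $s=s(x)>0$, $v\ge0$, $\theta\in(0,1)$ and $\kappa\in\R^m$. Set $p=H^T(e-z\kappa/s)$, let $v^+$ satisfy
\begin{equation}\label{eq:inexact}
\nabla\phi(v)-\nabla\phi(v^+)-p\in\partial_\epsilon g(v^+),
\end{equation}
and set $x^+=(1-\theta)x+\theta v^+$. Define
\[
r=\frac{s^*}{s},\quad\zeta=\frac{s(v)}{s},\quad\zeta^+=\frac{s(v^+)}{s},\quad
\eta=1-\theta+\theta\zeta,\quad\eta^+=1-\theta+\theta\zeta^+ .
\]
Then
\begin{equation}\label{eq:descent}
\frac1\theta\Delta(x^+)+\DD_\phi(x^*,v^+)\le\frac{1-\theta}\theta\Delta(x)+\DD_\phi(x^*,v)+\epsilon+\sum_iz_iE_i-\DD_\phi(v^+,v),
\end{equation}
where $E_i=-\theta^{-1}\log\eta_i^++\log r_i+\kappa_i(\zeta_i^+-r_i)$. If $\kappa_i=1/\eta_i$, then
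\begin{equation}\label{eq:E}
E_i=\frac1\theta\psi\Big(\frac{\eta_i^+}{\eta_i}\Big)-\psi\Big(\frac{r_i}{\eta_i}\Big)-\frac{1-\theta}\theta\psi\Big(\frac1{\eta_i}\Big).
\end{equation}
\end{Lemma}
\begin{proof}
Testing \eqref{eq:inexact} at $x^*$ and using the three-point identity for $\DD_\phi$, we get
\[
G(v^+)-G(x^*)\le\sum_iz_i\kappa_i(\zeta_i^+-r_i)+\DD_\phi(x^*,v)-\DD_\phi(x^*,v^+)-\DD_\phi(v^+,v)+\epsilon .
\]
Since $G$ is convex and $s(x^+)=\eta^+s$, we also have
\[
\Delta(x^+)-(1-\theta)\Delta(x)\le\theta\big(G(v^+)-G(x^*)\big)+\sum_iz_i(\theta\log r_i-\log\eta_i^+).
\]
These two inequalities give \eqref{eq:descent}. To check \eqref{eq:E}, expand its right-hand side: the constants cancel, and so do the terms in $\log\eta_i$.
\end{proof}

\section{CAS-FISTA: description and convergence analysis}\label{sec:alg}

Algorithm \ref{alg}, which we call CAS-FISTA (Contrast-Adaptive Scaled FISTA), restarts the inertial scheme of Auslender and Teboulle \cite{AT} in a sequence of stages. It has three further ingredients.
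\begin{itemize}
\item Each stage builds a separable metric from the current values of $Hx+b$, in the spirit of the separable surrogates of \cite{DP,EF}. Successive metrics need not be comparable.
\item The metric is generated by a kernel $h$ that is quadratic at low contrast and entropic at high contrast. A different kernel interpolating between these geometries appears in \cite{GHS}.
\item A detector is damped for one step when the inertial sequence loads it too heavily. Related truncations of the gradient are used for positive linear programs in \cite{AZO}.
\end{itemize}

Each stage has a parameter $K\in[K_0,K_0^2]$. Its kernel $h:\R\to\R$ is defined by $h(0)=0$ and $h'=\Lambda^{-1}$. We consider an adaptive variant (A) and a quadratic variant (Q):
\[
\begin{array}{llll}
\text{(A)}\quad&\Lambda(\nu)=K\nu+K^\nu-1,\quad&\gamma=K^{-2},\quad&\lambda=1/(2\log K_0);\\[2pt]
\text{(Q)}&\Lambda(\nu)=K\nu,&\gamma=2^{22}MK^{-2},\quad&\lambda=1/2.
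\end{array}
\]
Only variant (Q) uses $M$.

\begin{algorithm}[H]
\caption{Contrast-Adaptive Scaled FISTA (CAS-FISTA)}\label{alg}
{\bf Initialization:} given a budget $k$, let $K_0$ be the largest power of two with $100K_0^2\le k$. Set $\hat x=\bar x$.

\smallskip
Run the following stage $K_0$ times with $K=K_0$, and then once with each of $K=2K_0,4K_0,\dots,K_0^2$. Return $\hat x$.

\smallskip
{\bf Stage:} set $x^{(0)}=(1-\gamma)\hat x+\gamma\bar x$ and $v^{(0)}=0$. Let $\rho_i$ be the largest number $2^d$, $d\in\mathbb Z$, not exceeding $\min\{s_i(x^{(0)})/(16\bar s_i),\,2^K\}$, and define
\[
\phi=16\sum_iz_i\phi_i,\qquad \phi_i(v)=\sum_j\frac{H_{ij}\bar x_j}{\bar s_i}\,h\Big(\frac{v_j}{\rho_i\bar x_j}\Big).
\]
\textsc{For} $l=0,\dots,15K-1$:
\begin{enumerate}
\item Set $\theta=1/(K+l+1)$ and $\zeta=s(v^{(l)})/s(x^{(l)})$.
\item Set $\kappa_i=1/(1-\theta+\theta\zeta_i)$. In variant (A), replace $\kappa_i$ by $\lambda$ if $\zeta_i>K^{2/3}$.
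\item With $p=H^T(e-z\kappa/s(x^{(l)}))$, $v=v^{(l)}$ and $\epsilon=N/K^2$, find $v^{(l+1)}=v^+$ satisfying \eqref{eq:inexact}.
\item Set $x^{(l+1)}=(1-\theta)x^{(l)}+\theta v^{(l+1)}$.
\end{enumerate}
Set $\hat x=x^{(15K)}$.
\end{algorithm}

The function $\phi$ is smooth, separable and supercoercive, because $H^Tz>0$. Hence $g+\langle p,\cdot\rangle+\DD_\phi(\cdot,v^{(l)})$ has a minimizer, and this point satisfies \eqref{eq:inexact} with $\epsilon=0$.

Throughout this section we assume that
\begin{equation}\label{eq:range}
k\ge C_0\log^2M\ \text{ in variant (A)},\qquad k\ge C_0M\ \text{ in variant (Q)},
\end{equation}
for a sufficiently large $C_0$. Since $K_0^2>k/400$ and $M\geq2$, we may then take $K_0$ larger than any given absolute constant. We also have $M\le2^{K_0}$, $\gamma\le1/2$ and $\lambda\le1/2$.

The numbers $\rho_i$ lie in $[\gamma/32,2^K]$, so they take at most $2K$ values. Forming $\phi$ costs one product with $H^T$ for each value, and each inner iteration costs two products. The stage parameters sum to at most $3K_0^2$. Including $H\bar x$, the algorithm therefore makes at most $96K_0^2+1\le k$ queries.

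\begin{Remark}
In variant (Q), $p=\nabla f((1-\theta)x^{(l)}+\theta v^{(l)})$. Step 3 then approximates the scaled proximal--gradient point $\operatorname{prox}^D_{\tau g}(v^{(l)}-\tau D^{-1}p)$ of \cite{RC}, with
\[
\tau=\frac K{16},\qquad D=\operatorname{diag}\Big(\frac1{\bar x}\,H^T\frac{z}{\rho^2\bar s}\Big).
\]
Condition \eqref{eq:inexact} is the inexactness criterion of \cite{VSBV}, and the duality-gap test used for TV in \cite[Section 4]{RC} enforces it. Indeed, let $g=g_1\circ B+g_2$, and let $v^+$ be the primal point that this test associates with a dual point $w$. The left-hand side of \eqref{eq:inexact} lies in $B^Tw+\partial g_2(v^+)$. The gap equals $g_1(Bv^+)+g_1^*(w)-\langle w,Bv^+\rangle$, so it is at most $\epsilon$ exactly when $w\in\partial_\epsilon g_1(Bv^+)$.
\end{Remark}

Within a stage, $(K+l)x^{(l)}=Kx^{(0)}+v^{(1)}+\dots+v^{(l)}$, and all terms are nonnegative. Therefore, in the notation of Lemma \ref{lem:descent},
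\begin{equation}\label{eq:mono}
s(x^{(l')})\ge\tfrac1{16}s(x^{(l)})\ \ (l'\ge l),\qquad
\rho\bar s\le s(x^{(l)}),\qquad 1+\zeta\le1/\theta,\qquad\eta\le2 .
\end{equation}

\subsection{Convergence rates}

We first show that the metric pays for each error term $E_i$. Moreover, a detector at which $s_i(x^{(l)})$ is far below its optimal value yields a gain.

\begin{Lemma}\label{lem:row}
At every inner iteration and for every $i$ with $z_i>0$,
\[
E_i-16\,\DD_{\phi_i}(v^{(l+1)},v^{(l)})\le-\frac\lambda2\,r_i\,\mathbf 1[r_i\ge12].
\]
\end{Lemma}
\begin{proof}
Write $\DD=\DD_{\phi_i}(v^{(l+1)},v^{(l)})$, drop the index $i$ from $E,r,\zeta,\zeta^+,\eta,\eta^+,\kappa$, and set $d=\zeta^+-\zeta$.

Let $t,t^+\ge0$, $\nu=h'(t)\ge0$ and $\beta\in\R$. Since $(h^*)'=\Lambda$, the Fenchel--Young inequality at $\nu+\beta$ gives
\[
\DD_h(t^+,t)\ge\beta(t^+-t)-\int_0^\beta\big(\Lambda(\nu+u)-\Lambda(\nu)\big)\,du .
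\]
In variant (A) we have $K^\nu\le1+t$, so $\Lambda'(\nu+u)\le K+(1+t)K^{|\beta|}\log K$ for $|u|\le|\beta|$. Apply this with $t=v_j^{(l)}/(\rho_i\bar x_j)$ and $t^+=v^{(l+1)}_j/(\rho_i\bar x_j)$, and sum over $j$ with the weights $H_{ij}\bar x_j\rho_i/s_i(x^{(l)})$. By \eqref{eq:mono}, these weights are at most $H_{ij}\bar x_j/\bar s_i$, so their sum is at most $1$. We obtain
\begin{equation}\label{eq:dual}
\DD\ge\beta d-\frac{\beta^2}2\Big(K+(1+\zeta)K^{|\beta|}\log K\Big).
\end{equation}
In variant (Q) the same argument applies with the parenthesis replaced by $K$.

\emph{Undamped detectors.} Here $\kappa=1/\eta$. For $|\beta|\le1/4$ the parenthesis is at most $2K$, because $(1+K^{2/3})K^{1/4}\log K\le K$ for large $K$. Choose $\beta$ with the sign of $d$ and $|\beta|=\min\{|d|/(2K),1/4\}$. Then
\[
16\,\DD\ge\min\{4d^2/K,\ 2|d|\}\ge\theta^{-1}\psi(\eta^+/\eta).
\]
The second inequality follows from \eqref{eq:psi2}, since $\eta^+-\eta=\theta d$, $\theta\le1/K$ and $\eta,\eta^+\ge3/4$. By \eqref{eq:E}, $E-16\DD\le-\psi(r/\eta)\le0$. If $r\ge12$, then $r/\eta\ge r/2\ge6$, and \eqref{eq:psi1} gives $\psi(r/\eta)\ge r/4\ge\lambda r/2$.

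\emph{Damped detectors.} Here we are in variant (A), with $\zeta>K^{2/3}$ and $\kappa=\lambda$. Since $\log r-\lambda r/2\le\log(2/\lambda)$, it suffices to prove that
\begin{equation}\label{eq:goal}
E':=-\theta^{-1}\log\eta^++\lambda\zeta^+-16\,\DD\le-\log(2/\lambda).
\end{equation}
Put $A=1/\theta\in[K,16K]$ and note that $1/2\le\lambda\log K\le1$. From \eqref{eq:dual} and $1+\zeta\le A$ we get
\[
\DD\ge\beta d-2\beta^2A/\lambda\qquad\text{for }|\beta|\le\lambda .
\]
If $\zeta^+\ge3A$, take $\beta=\lambda/8$. Then $16\DD\ge2\lambda(\zeta^+-A)-\lambda A/2\ge\lambda\zeta^++\lambda A/2$. As $\eta^+\ge1$, this gives $E'\le-\lambda K/2$.

If $\zeta^+<3A$, concavity of the logarithm gives
\[
\log\eta^+\ge\log(1-\theta)+\log(1+\theta\zeta^+)\ge-2\theta+\theta\zeta^+/3 .
\]
Taking $\beta=-K^{-1/2}$, we find
\[
E'\le2-\zeta^+\big(\tfrac13-\lambda-16K^{-1/2}\big)-16K^{1/6}+512/\lambda .
\]
Since $\log K\le1/\lambda\le2\log K$, inequality \eqref{eq:goal} holds in both cases once $K_0$ is large.
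\end{proof}

The metric is large precisely at the detectors where $s_i$ is too small. To track them, set $r_i(x)=s_i^*/s_i(x)$ and
\[
S(x)=\sum_iz_i\,r_i(x)\,\mathbf 1[r_i(x)\ge192],\qquad\Psi(x)=\Delta(x)+\frac\lambda{40}S(x).
\]
The next lemma shows that the gain collected in one stage pays for the metric of the following stage. This is what replaces the Lipschitz constant and the summability condition on the metrics. Define
\[
\Omega_K=\sum_{i,j}P^*_{ij}\,\omega_K(c_{ij})+\frac{\bar N}{K^2}\ \text{ in variant (A)},\qquad
\Omega_K=\frac{M\bar N}{K^2}\ \text{ in variant (Q)}.
\]

\begin{Lemma}\label{lem:stage}
If a stage with parameter $K$ maps $\hat x$ to $\hat x^+$, then $\Psi(\hat x^+)\le\frac1{16}\Psi(\hat x)+C_1\Omega_K$.
\end{Lemma}
\begin{proof}
By \eqref{eq:mono}, $r(\hat x^+)\le16\,r(x^{(l)})$ for every $l$. Lemma \ref{lem:row} thus gives
\[
\sum_iz_iE_i-\DD_\phi(v^{(l+1)},v^{(l)})\le-\frac\lambda{32}S(\hat x^+).
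\]
Sum \eqref{eq:descent} over the $15K$ iterations and divide by $16K$. Since $\DD_\phi(x^*,0)=\phi(x^*)$, $15/512\ge1/40$ and $F$ is convex, we obtain
\begin{equation}\label{eq:stage}
\Psi(\hat x^+)\le\frac1{16}\Delta(\hat x)+\gamma\Delta(\bar x)+\frac N{K^2}+\frac{\phi(x^*)}{16K}.
\end{equation}
The second and third terms on the right are $\mathcal O(\Omega_K)$.

For the last term, put $\tilde r_i=s_i^*/(\rho_i\bar s_i)$. Then $x_j^*/(\rho_i\bar x_j)=\tilde r_ic_{ij}$, and this number is at most $32M/\gamma$. From $h(t)\le th'(t)$ we get
\begin{equation}\label{eq:phi}
\frac{\phi(x^*)}{16K}\le\frac1K\sum_i\tilde r_i\sum_jP^*_{ij}\,h'(\tilde r_ic_{ij}).
\end{equation}
If $\rho_i=2^K$, then $\tilde r_i\le M2^{-K}\le1$. Otherwise $\rho_i\bar s_i\ge s_i(x^{(0)})/32\ge s_i(\hat x)/64$. Hence $\tilde r_i\le\max\{1,64\,r_i(\hat x)\}$.

Consider first the indices with $r_i(\hat x)<192$, for which $\tilde r_i\le a:=64\cdot192$. In variant (A), the definition of $\Lambda$ gives $h'(t)\le K\omega_K(t)$ for $t\ge0$, and $\omega_K(at)\le a\,\omega_K(t)$ by concavity. These indices therefore contribute at most $a^2\Omega_K$ to \eqref{eq:phi}. In variant (Q), $h'(t)=t/K$, and Lemma \ref{lem:opt} bounds their contribution by $2a^2\Omega_K$.

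The remaining indices contribute at most $64K^{-1}h'(32M/\gamma)\,S(\hat x)$. This is at most $\frac1{16}\cdot\frac\lambda{40}S(\hat x)$ provided that
\[
h'(32M/\gamma)\le\lambda K/40960 .
\]
In variant (Q), the left-hand side equals $2^{-17}K$, so the condition holds. In variant (A), it is at most $2\lambda\log(1+32MK^2)$, and the condition follows from $K\ge K_0\ge\sqrt{C_0}\,(\log M)/20$ when $C_0$ is large. Substituting in \eqref{eq:stage} proves the lemma.
\end{proof}

\begin{Theorem}\label{thm:upper}
There are absolute constants $C_0,C$ such that the following holds for every problem and every solution $x^*\le M\bar x$, $M\geq2$.
\begin{enumerate}[(i)]
\item If $k\ge C_0\log^2M$, variant (A) makes at most $k$ queries and returns $\hat x$ with
\[
F(\hat x)-F(x^*)\le C\Big(\sum_{i,j}P^*_{ij}\,\omega_k(c_{ij})+\frac{\bar N}{k^2}\Big).
\]
\item If $k\ge C_0M$, variant (Q) makes at most $k$ queries and returns $\hat x$ with
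\[
F(\hat x)-F(x^*)\le C\,\frac{M\bar N}{k^2}.
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
Since $r(\bar x)\le M$, we have $\Psi(\bar x)\le\Delta(\bar x)+MN\le2^{K_0}\bar N$. By Lemma \ref{lem:stage}, after the first $K_0$ stages
\[
\Psi(\hat x)\le8^{-K_0}\bar N+2C_1\Omega_{K_0}\le3C_1\Omega_{K_0}.
\]
Next, $\Omega_{K/2}\le4\Omega_K$ for $K\ge4$. So if $\Psi\le3C_1\Omega_{K/2}$ before the stage with parameter $K$, then $\Psi\le(\frac34+1)C_1\Omega_K\le 3C_1\Omega_K$ after it. At the end, $\Delta(\hat x)\le\Psi(\hat x)\le3C_1\Omega_{K_0^2}$. Finally, $k/400<K_0^2\le k$ gives $\Omega_{K_0^2}=\mathcal O(\Omega_k)$.
\end{proof}

A suitable starting point removes all dependence on the solution.

\begin{corollary}\label{cor:dim}
Let $n\ge2$, and let $\bar x$ minimize $G(x)-\frac Nn\sum_j\log x_j$, which requires only the product $H^Te$. If $k\ge C_0\log^2(2n)$, then variant (A) returns $\hat x$ with
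\[
F(\hat x)-F(x^*)\le CN\,\frac{\log n}{k\log k}.
\]
\end{corollary}
\begin{proof}
The point $\bar x$ exists because $\dom(g)$ contains a positive vector and $G$ has the positive subgradient $U^*$. It satisfies $N/(n\bar x)\in\partial G(\bar x)$. Hence
\[
\frac Nn\sum_j\frac{x_j^*}{\bar x_j}-N\le G(x^*)-G(\bar x)\le\langle U^*,x^*-\bar x\rangle\le N .
\]
So we can take $M=2n$, and $\Delta(\bar x)\le N+N\log(2n)$. Since $\sum_{i,j} P^*_{ij}\le N$, Jensen's inequality and Lemma \ref{lem:opt} give
\[
\sum_{i,j}P^*_{ij}\log(1+c_{ij})\le N\log(1+2M\bar N/N)=\mathcal O(N\log n).
\]
Now apply Theorem \ref{thm:upper}(i).
\end{proof}

\section{Worst-case problems}\label{sec:lower}

We prove the lower bound with a resisting oracle \cite{NY}. The regularizer restricts the image to mixtures of paths, and $H$ hides one path. Mass that leaves the hidden path overloads a small set of detectors, and each query reveals only one more step of the path. As in \cite{DK}, the matrix is a constant block matrix plus rank-one terms, whose bounded factors are taken from polytopes of vectors orthogonal to past queries. Passing to vertices of these polytopes is the rounding idea of \cite{BF}.

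\subsection{Construction}\label{sec:constr}

Fix a power of two $W\ge2$ and integers $R,T\ge1$ with $2R\le W$. Set
\[
L=RT,\qquad m_0=2LW,\qquad n_0=2000RWL^4 .
\]
Let $q$ be the least power of two with $q\ge\max\{W,16L\}$. Let $\FF$ be the field with $q$ elements and $J$ the set of affine bijections of $\FF$. Put $\delta_0=\dots=\delta_{R-1}=1/W$ and $\delta_R=1/2$, fix sets $Z_p\subset\FF$ with $|Z_p|=\delta_pq$, and define
\[
\chi_p^a(j)=\mathbf 1[j(a)\in Z_p],\qquad a\in\FF,\ j\in J,\ 0\le p\le R.
\]
The mean of $\chi^a_p(j)$ over $a$, and also over $j$, is $\delta_p$. Let $o_p(a,a')$ be the mean over $j$ of $\chi_p^a\chi_p^{a'}/\delta_p$. Since $J$ acts $2$-transitively on $\FF$,
\begin{equation}\label{eq:overlap}
o_p(a,a)=1,\qquad
o_p(a,a')=\frac{\delta_pq-1}{q-1}\in\Big[\max\Big\{0,\delta_p-\frac1{q-1}\Big\},\ \delta_p\Big]\quad(a\ne a').
\end{equation}

A \emph{path} is a sequence $\ba=(a_0,\dots,a_L)\in\FF^{L+1}$. A \emph{cell} is a pair $(\ell,\bj)$, where $\ell\in\{0,\dots,T-1\}$ is a layer and $\bj=(j_0,\dots,j_R)\in J^{R+1}$. The steps of layer $\ell$ are the integers $t=\ell R+r$ with $1\le r\le R$. For such $t$, define
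\begin{align*}
u^\ba(\ell,\bj)&=\prod_{p=0}^R\delta_p^{-1}\chi_p^{a_{\ell R+p}}(j_p),\\
\pi_t^\ba(\ell,\bj)&=\Big(\prod_{p=0}^{r-2}\chi_p^{a_{\ell R+p}}(j_p)\Big)\Big(\chi_{r-1}^{a_{t-1}}(j_{r-1})-\frac1W\Big)\Big(1-\chi_r^{a_t}(j_r)\Big),
\end{align*}
and let $\pi^\ba_t$ vanish on the other layers. We write $[\pi^\ba_t,x]$ for the mean of $\pi^\ba_tx$ over the layer of $t$.

\begin{Lemma}\label{lem:paths}
For all paths $\ba,\ba'$ and $1\le t\le L$, the following hold.
\begin{enumerate}[(i)]
\item $0\le u^\ba\le2W^R$, and $u^\ba$ has mean $1$ on each layer. Its mean over all paths is $e$.
\item $\pi_t^\ba$ depends only on $a_0,\dots,a_t$, its mean over $a_{t-1}$ is zero, and $[\pi_t^\ba,e]=0$.
\item At each cell, the positive parts of $\pi^\ba_1,\dots,\pi^\ba_L$ sum to at most $1$, and their negative parts sum to at most $1/W$.
\item $-1/(q-1)\le[\pi_t^\ba,u^{\ba'}]\le1$. This number is zero if $a_t=a_t'$. It is at least $1/4$ if $t$ is the first index at which the two paths differ.
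\end{enumerate}
\end{Lemma}
\begin{proof}
Claims (i) and (ii) follow from the means of $\chi_p^a$. For (iii), let $p$ be the first index with $\chi_p^{a_{\ell R+p}}(j_p)=0$; if there is none, all the values are zero. The value at step $\ell R+r$ can be positive only for $r=p$ and negative only for $r=p+1$, and it always lies in $[-1/W,1]$. Claim (iv) follows from \eqref{eq:overlap} and
\[
[\pi_t^\ba,u^{\ba'}]=\Big(\prod_{p=0}^{r-2}o_p(a_{\ell R+p},a'_{\ell R+p})\Big)\Big(o_{r-1}(a_{t-1},a'_{t-1})-\frac1W\Big)\big(1-o_r(a_t,a_t')\big).\qedhere
\]
\end{proof}

\paragraph{The regularizer.}
The pixels are $n_0$ copies of the cells, indexed by $\alpha\in\{1,\dots,n_0\}$. From now on, means over a layer include all copies. For a family $\nu=(\nu_\alpha)$ of probability distributions on paths, set
\[
x[\nu](\alpha,\cdot)=\frac45e+\frac15\,\mathbb E_{\ba\sim\nu_\alpha}u^\ba .
\]
Each layer has $m_0$ detectors. We take $z=e$, $b=0$ and $\bar x=e$, so that $N=Tm_0$, and we define
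\[
g(x)=\min\Big\{\frac N{n_0}\sum_\alpha\nu_\alpha(a_0\ne0)\ :\ x[\nu]=x\Big\},
\]
with $\min\emptyset=+\infty$. This function is convex and polyhedral, its domain is compact and contains $e$, and $0\le g\le N$ on the domain.

\paragraph{The matrix.}
The oracle will choose probability distributions $\mu_{\alpha,t}$ on $\FF$ and vectors $\sigma_t\in[-1,W-1]^{m_0}$ with zero sum, for $1\le t\le L$. Let $\mu_\alpha$ be the law of a path with $a_0=0$ and independent entries $a_t\sim\mu_{\alpha,t}$. Put $\pi_t(\alpha,\cdot)=\mathbb E_{\ba\sim\mu_\alpha}\pi_t^\ba$. On the detectors of layer $\ell$, define
\begin{equation}\label{eq:H}
Hx=(\text{mean of $x$ over layer }\ell)\,e+\frac12\sum_{t=\ell R+1}^{\ell R+R}[\pi_t,x]\,\sigma_t .
\end{equation}
Within a layer, the entries of $H$ are a positive multiple of $1+\frac12\sum_t\pi_t\sigma_t$. By Lemma \ref{lem:paths}(iii), $\sum_t\pi_t\sigma_t\ge-1-(W-1)/W$, so $H\ge0$. Moreover $He=e$ and $H^Te>0$. On $\dom(g)$ we have $x\ge\frac45e$, hence $Hx\ge\frac45e$, and $f(x)=\sum_i\psi((Hx)_i)$. In particular, $F$ has a minimizer. Whatever the oracle chooses, we therefore obtain a problem in the sense of Section \ref{sec:setting}, with
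\begin{equation}\label{eq:class}
\Delta(\bar x)\le N,\qquad x^*\le W^R\bar x,\qquad c_{ij}\le\frac{4+2W^R}{4}\le W^R .
\end{equation}

\subsection{Lower bounds}

\begin{proposition}\label{prop:oracle}
There is a rule for answering any $L-1$ successive queries with the following property. Whichever point $\hat x$ is named afterwards, some matrix of the form \eqref{eq:H} agrees with all the answers and satisfies
\[
\Delta(\hat x)\ge10^{-6}\,\frac NT\min\Big\{1,\frac WL\Big\}.
\]
\end{proposition}
\begin{proof}
\emph{The rule.} Initially all $\mu_{\alpha,t}$ are uniform. Round $d<L$ begins with the query $(x^d,y^d)$, and round $L$ begins when $\hat x$ is named. We may assume that $\hat x\in\dom(g)$, since otherwise $\Delta(\hat x)=+\infty$ and we can finish the construction with $e$ in its place. Write $\hat x=x[\nu]$, where $\nu$ attains the minimum defining $g(\hat x)$. In round $d$ we fix $(\mu_{\alpha,d})_\alpha$ and $\sigma_d$ as follows.

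The numbers $[\pi_t,x^{d'}]$, for $t\le L$ and all queries $d'$ received so far, are affine functions of $(\mu_{\alpha,d})_\alpha$. Consider the polytope of choices that leave them unchanged. In round $L$, require in addition that
\begin{equation}\label{eq:last}
\frac1{n_0}\sum_\alpha\sum_{a\in\FF}\mu_{\alpha,L}(a)\,\nu_\alpha(a_L=a)=\frac1q .
\end{equation}
The polytope contains the uniform choice, and we take one of its vertices. There are at most $L^2$ equations besides the $n_0$ normalizations, so a vertex has at most $n_0+L^2$ nonzero entries. Hence all but at most $L^2$ of the $\mu_{\alpha,d}$ are point masses.

Next, consider the vectors in $[-1,W-1]^{m_0}$ that have zero sum and are orthogonal to the restrictions of $y^1,\dots,y^{d-1}$ to the layer of step $d$. They form a polytope containing $0$, and we let $\sigma_d$ be one of its vertices. At most $L$ entries of $\sigma_d$ lie strictly between $-1$ and $W-1$, and at most $m_0/W=2L$ are equal to $W-1$. So at most $3L$ entries differ from $-1$.

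\emph{Consistency.} When query $d$ arrives, $\mu_{\alpha,t}$ is still uniform for $t\ge d$. By Lemma \ref{lem:paths}(ii), at that moment $\pi_t=0$ for all $t>d$. The rule preserves the equalities $[\pi_t,x^d]=0$ for $t>d$, and it makes $\sigma_t$ orthogonal to $y^d$ for $t>d$. Thus, for the final matrix, $Hx^d$ and $H^Ty^d$ involve only the pairs $(\pi_t,\sigma_t)$ with $t\le d$. These are fixed by the end of round $d$, which is when the answer is given.

\emph{The optimal value is small.} We have $g(x[\mu])=0$, and all but at most $L^3$ of the $\mu_\alpha$ are point masses. By Lemma \ref{lem:paths}(ii) and (iv), $|[\pi_t,x[\mu]]|\le L^3/n_0$. Hence $\|Hx[\mu]-e\|_\infty\le RWL^3/n_0=1/(2000L)$, and \eqref{eq:psi2} gives
\begin{equation}\label{eq:Fstar}
F(x^*)\le\frac N{(2000L)^2}\le\frac{10^{-6}}4\,\frac NT\min\Big\{1,\frac WL\Big\}.
\end{equation}

\emph{The value at $\hat x$ is large.} If $g(\hat x)\ge N/8$, we are done by \eqref{eq:Fstar}. Otherwise, draw $\alpha$ uniformly, and then draw $\ba\sim\mu_\alpha$ and $\ba'\sim\nu_\alpha$ independently. By \eqref{eq:last}, with probability at least $\frac78-\frac1q\ge\frac{13}{16}$ we have both $a_0'=a_0$ and $a_L'\ne a_L$. In that event the paths first differ at some $t\ge1$. Lemma \ref{lem:paths}(iv) yields
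\[
\sum_{t=1}^L[\pi_t,\hat x]=\frac15\,\mathbb E\sum_{t=1}^L[\pi_t^\ba,u^{\ba'}]
\ge\frac15\Big(\frac{13}{64}-\frac L{q-1}\Big)\ge\frac1{40}.
\]
In each layer, choose a set of exactly $3LR\le\frac34m_0$ detectors outside which every $\sigma_t$ of that layer equals $-1$. The entries of each such $\sigma_t$ on this set sum to $m_0-3LR$. Apply \eqref{eq:psi3} on the chosen detectors and $\psi\ge0$ on the others. For $0\le\beta\le1/2$, this gives
\[
f(\hat x)\ge\frac\beta2(m_0-3LR)\sum_{t=1}^L[\pi_t,\hat x]-3L^2\beta^2
\ge m_0\beta\Big(\frac1{320}-\frac{3L}{2W}\beta\Big).
\]
With $\beta=\frac1{960}\min\{1,W/L\}$ we get $F(\hat x)\ge\frac{1}{614400}\frac NT\min\{1,W/L\}$. Subtracting \eqref{eq:Fstar} completes the proof.
\end{proof}

We now tune the parameters to a prescribed contrast.

\begin{Lemma}\label{lem:tune}
For every integer $k\geq2$ and real $c\ge2$, one can choose $W,R,T$ so that $L>k$, $W^R\le c$, the number of pixels is at most $(kc)^{43}$, and
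\[
\frac1T\min\Big\{1,\frac WL\Big\}\ge\frac1{24}\min\{1,\omega_k(c)\}.
\]
\end{Lemma}
\begin{proof}
If $c<4k$, let $R=1$, $T=k+1$, and let $W$ be the largest power of two not exceeding $c$. The left-hand side is then at least $c/(8k^2)$.

If $c\ge4k$, let $W$ be the power of two in $[2k,4k)$, and set
\[
R=\min\{k,\lfloor\log c/\log W\rfloor\},\qquad T=\lceil(k+1)/R\rceil .
\]
Then $2R\le W$ and $k<L\le2k\le W$, so the left-hand side is at least $R/(2k)$. The bound follows because $\lfloor\log c/\log W\rfloor\ge\log(1+c)/(12\log k)$.

In both cases $W<4k$, $L\le2k$, $q\le64k\le k^7$ and $k^R\le kc$. The number of pixels is therefore at most $2000WL^5q^{2R+2}\le(kc)^{15}(kc)^{28}$.
\end{proof}

\begin{definition}
Let $\Pi$ be a probability measure on $[2,M]$. The class $\mathcal C(\Pi,M)$ consists of the problems, of any size, that satisfy $\Delta(\bar x)\le N$ and have a solution $x^*\le M\bar x$ with
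\[
\sum_{(i,j):\,c_{ij}>c}P^*_{ij}\le N\,\Pi((c,\infty))\qquad\forall\,c\ge0 .
\]
We denote by $\mathcal R_k(\Pi,M)$ the infimum, over all methods with $k$ queries, of the supremum of $\Delta(\hat x)/N$ over this class.
\end{definition}

\begin{Theorem}\label{thm:minimax}
There are absolute constants $C_0,C$ such that, for every $M\ge2$, every probability measure $\Pi$ on $[2,M]$ and every $k\ge C_0\log^2M$,
\[
\frac1C\int\omega_k\,d\Pi\ \le\ \mathcal R_k(\Pi,M)\ \le\ C\int\omega_k\,d\Pi .
\]
The upper bound is attained by variant (A), which uses neither $\Pi$ nor $M$.
\end{Theorem}
\begin{proof}
The function $\omega_k$ is continuous and nondecreasing, with $\omega_k(0)=0$. Hence, on the class, $\sum_{i,j}P^*_{ij}\omega_k(c_{ij})\le N\int\omega_k\,d\Pi$. Also $\bar N\le2N$ and $\omega_k(2)\ge k^{-2}$. The upper bound now follows from Theorem \ref{thm:upper}(i).

For the lower bound, put $N_d=\Pi([2^d,2^{d+1}))$ for $d\ge1$. For each of the finitely many $d$ with $N_d>0$, take the construction of Section \ref{sec:constr}, with the parameters given by Lemma \ref{lem:tune} for $c=2^d$. Multiplying $H$, $z$ and $g$ by a common positive factor multiplies $F$ and $N$ by that factor and preserves the contrasts. We use this to make the total count of block $d$ equal to $N_d$. By \eqref{eq:class}, the direct sum of the blocks belongs to $\mathcal C(\Pi,M)$, and it has $N=1$.

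Given any method, answer its queries block by block with the rule of Proposition \ref{prop:oracle}, appending zero queries where needed. The errors of the blocks add up. Since $\omega_k\le1$ on $[2,M]$ and $\omega_k(2c)\le2\omega_k(c)$, we get
\[
\Delta(\hat x)\ge\frac{10^{-6}}{24}\sum_dN_d\,\omega_k(2^d)\ge\frac{10^{-6}}{48}\int\omega_k\,d\Pi .\qedhere
\]
\end{proof}

\begin{Remark}
Three special cases show the range of behaviours.
\begin{itemize}
\item \emph{Bounded contrast.} If $\Pi$ is the point mass at $M$, the optimal rate is $\log M/(k\log k)$ for $C_0\log^2M\le k\le M$, and $M/k^2$ for larger $k$. Full acceleration thus begins when the number of queries reaches the contrast. For $k\geq C_0M$, diagonal quadratic metrics are optimal, by Theorem \ref{thm:upper}(ii).
\item \emph{Power laws.} Let $\Pi((c,\infty))=(2/c)^p$ for $2\le c<M$, with $0<p<1$. For $C_0\log^2M\le k\le M$, splitting the integral at $c=k$ shows that the optimal rate is $k^{-1-p}$, up to constants depending on $p$.
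\item \emph{No information on the solution.} If $n\ge k^{100}$, apply Proposition \ref{prop:oracle} and Lemma \ref{lem:tune} with $c=n^{1/100}$. They show that the bound of Corollary \ref{cor:dim}, in its range of validity, has the optimal order for problems with at most $n$ pixels.
\end{itemize}
\end{Remark}

\section{Conclusions and outlook}

Once the metric is allowed to follow the iterates, the background and the Lipschitz constant disappear from the complexity of \eqref{eq:pb}. What remains is the contrast histogram of the solution, through formula \eqref{eq:omega}. One scaled and inexact inertial method attains this rate for all histograms at once.

These are complexity results. The constants are large, especially in variant (A), and we make no claim about the numerical performance of Algorithm \ref{alg} as stated. The upper bounds hold for every convex regularizer, including the TV models of \cite{RC}. The lower bound concerns deterministic methods and uses a specially built polyhedral regularizer, so it does not exclude a faster rate for isotropic TV. We also leave open the range $k<C_0\log^2M$, and the form that \eqref{eq:omega} takes when $g$ has a prescribed modulus of strong convexity.

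\end{document}
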